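# A short proof of the risk bound for the nonparametric moment estimator in scalar McKean–Vlasov equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Comte, Genon-Catalot and Larédo have bounded the risk of a projection estimator of the potential and interaction terms of a scalar McKean–Vlasov equation. Their bound holds under convexity, growth and identifiability assumptions, for four independent stationary paths observed on $[0,T]$. We give a short, self-contained proof of it for the same estimator, loss and bases. The estimator is rewritten in terms of occupation densities, so that a single variance inequality controls all the random terms. The identifiability condition is needed only at the dimensions in use, and the dependence on its constant is explicit. The proof also covers the estimator built from two independent paths.

**Mathematics Subject Classification.** 62G05, 62M05, 60J55, 60J60.

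**Keywords and phrases:** McKean–Vlasov equation, local time, moment method, projection estimator, risk bound.

## 1. Introduction

McKean–Vlasov equations describe a typical particle in a large system with mean-field interaction [1, 2]. We consider the scalar model

$$dX(t)=-[b(X(t))+\phi\star\mu_t(X(t))]\,dt+\sigma\,dW(t),\tag{1.1}$$

where $\mu_t$ is the distribution of $X(t)$, $W$ is a Brownian motion and $\sigma>0$ is known. Its long time behaviour under convexity conditions is studied in [3, 4].

Non- and semiparametric inference from a large system of particles is treated in [5, 6]. For long observation times, parametric estimators have been obtained by approximate likelihood [7] and by a method of moments [8]. Comte, Genon-Catalot and Larédo [9] combined the latter method with projection on sieves. Their main result, [9, Thm. 3.3], bounds the risk of an estimator of $(b,\phi)$ by a squared bias plus a variance term. Pavliotis and Zanoni [10] later studied a different estimator, based on one particle, when $b$ is known.

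The only proof of [9, Thm. 3.3] that we know is the original one [9, Sects. 7.1–7.4 and 7.7–7.10]. The estimator solves an empirical linear system, and that proof expands each block of the system entry by entry. It requires five families of iterated tail integrals, the stochastic Fubini theorem, the Burkholder–Davis–Gundy inequality and a perturbation theorem for inverse matrices.

Our purpose is to prove the full theorem without these steps. We use three observations.

- The variance of the time average of a derivative $\psi'$ is bounded by a weighted $\mathbb L^2$-norm of $\psi$. This controls both the right-hand side of the system and the occupation densities of the paths.
- The error on the whole matrix is bounded, path by path, by the $\mathbb L^2$-errors of two occupation densities.
- One deterministic inequality handles both the inversion and the cutoff. It contains no product of two random errors.

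The tools are classical. Applying Itô's formula to the explicit solution of a Poisson equation is standard [11], and it is also the starting point of [9], as is summation by Bessel's inequality. The parametric rate of the local time estimator of the invariant density is well known [11, 12]. Pokern, Stuart and van Zanten [13] analyse the empirical quadratic form of a periodic diffusion through its local time. Our estimates (5.2) are weighted Hardy inequalities (see [14]), which we prove directly. Working with the residual of a thresholded linear system is usual for inverse problems with an estimated operator [15, 16]. Our contribution is to assemble these ideas into a short argument, which uses no lemma of [9].

Section 2 gives the assumptions and the variance inequality. Section 3 recalls the estimator and states the risk bound with its three steps. Section 4 contains concluding remarks, and the proofs are in Section 5.

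## 2. Assumptions and preliminaries

We write $\|\cdot\|$ for the norm of $\mathbb L^2(dx)$, $|\cdot|$ for the Euclidean norm and $\|\cdot\|_{\rm op}$ for the associated matrix norm. Integrals without limits are over $\mathbb R$. We set

$$c=\frac{\sigma^2}{2},\qquad \tau=\frac1T+\frac1{T^2}.$$

The assumptions on the model are those of [9].

- **[H1]** The functions $b,\phi$ are $C^1$, $\phi$ is odd, $b'\ge K\ge0$, $\phi'\ge\lambda$, and $\kappa:=K+\lambda>0$.
- **[H2]** The local Lipschitz constants of $b$ and $\phi$ grow at most polynomially.
- **[H3]** The functions $b,b',\phi,\phi'$ have polynomial growth.
- **[H4]** The process starts from its invariant density $\rho$.

In this framework (see [3, 4] and the references in [9, Sect. 2]), every $X(t)$ has density $\rho$ and, with $a:=b+\phi\star\rho$,

$$dX(t)=-a(X(t))\,dt+\sigma\,dW(t),\qquad \rho(x)\propto\exp\Big(-\frac1c\int_0^xa(u)\,du\Big).\tag{2.1}$$

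We put $\|h\|_\rho^2=\int h^2\rho$. The symbol $\lesssim$ hides a constant depending only on $b,\phi,\rho$, which determine $\sigma$ through (2.1).

By [H1], $a(u)-a(y)\ge\kappa(u-y)$ for $u\ge y$, so $a$ changes sign at a unique point $x_0$. We have $a(u)\ge\kappa(u-y)$ if $x_0<y\le u$, and $a(u)\le\kappa(u-y)$ if $u\le y<x_0$. Integrating in $u$ between $y$ and $z$ gives, with $k(t)=\exp(-\kappa t^2/(2\sigma^2))$,

$$\sqrt{\rho(z)}\le k(z-y)\sqrt{\rho(y)}\qquad\text{whenever $y$ lies between $x_0$ and $z$.}\tag{2.2}$$

Letting $y\to x_0$ shows that $\rho$ is bounded and has sub-Gaussian tails. By [H3], $a$ is then continuous with polynomial growth, and $c\rho'=-a\rho$.

Let $\mathcal P$ be the class of differentiable functions whose derivative has polynomial growth. Such functions are locally Lipschitz, and integration by parts gives

$$c\int\psi'\rho=\int a\psi\rho,\qquad\psi\in\mathcal P.\tag{2.3}$$

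We use two standard facts on continuous semimartingales.

**(F1)** Itô's formula holds for every $C^1$ function whose derivative is locally absolutely continuous (see *e.g.* [17]).

**(F2)** There is a random probability density $\widehat\rho$, bounded and compactly supported, such that almost surely

$$\frac1T\int_0^Th(X(t))\,dt=\int h\,\widehat\rho\qquad\text{for all locally bounded Borel functions }h.$$

This is the occupation times formula, $\sigma^2T\widehat\rho$ being the local time of $X$ at time $T$ [18, Chap. VI, Cor. 1.6 and Thm. 1.7].

The following proposition is the only probabilistic estimate that we need.

**Proposition 2.1.** *Assume [H1]–[H4]. For every $d\ge1$ and every $\boldsymbol\psi:\mathbb R\to\mathbb R^d$ with coordinates in $\mathcal P$,*

$$\mathbb E\Big|\int\boldsymbol\psi'\,(\widehat\rho-\rho)\Big|^2\lesssim\tau\int|\boldsymbol\psi|^2(1+a^2)\rho\lesssim\tau\sup_x|\boldsymbol\psi(x)|^2,\tag{2.4}$$

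*with constants independent of $d$. Consequently,*

$$\mathbb E\|\widehat\rho-\rho\|^2\lesssim\tau.\tag{2.5}$$

## 3. Estimation method and risk bound

### 3.1. Notations

Fix $m,p\ge1$. Let $(\varphi_j)_{0\le j<m}$ and $(\theta_\ell)_{0\le\ell<p}$ be two orthonormal families of $\mathbb L^2(dx)$, made of bounded functions of $\mathcal P$. Their spans are denoted by $S_m$ and $\Sigma_p$. Set

$$L_\varphi(m)=\sup_x\sum_{j<m}\varphi_j^2(x),\qquad L_\theta(p)=\sup_x\sum_{\ell<p}\theta_\ell^2(x),\qquad\Lambda=L_\varphi(m)+L_\theta(p).$$

For a probability density $\nu$, define the vector of functions

$$\mathbf e_\nu=(\varphi_0,\dots,\varphi_{m-1},\ \theta_0\star\nu,\dots,\theta_{p-1}\star\nu)^\top.$$

If $\mathbf x\in\mathbb R^{m+p}$ is the coefficient vector of $(u,v)\in S_m\times\Sigma_p$, then $\mathbf x^\top\mathbf e_\nu=u+v\star\nu$. The inequalities of Jensen and Young give, respectively,

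$$\sup_x|\mathbf e_\nu(x)|^2\le\Lambda,\qquad\|\mathbf x^\top\mathbf e_\nu\|\le\|u\|+\|v\|\le\sqrt2\,|\mathbf x|.\tag{3.1}$$

If $\nu$ has moments of all orders, dominated convergence gives $(\theta_\ell\star\nu)'=\theta_\ell'\star\nu$, and the coordinates of $\mathbf e_\nu$ belong to $\mathcal P$.

### 3.2. Principle of the method and identifiability

The loss is measured by the seminorm $\|(u,v)\|_V=\|u+v\star\rho\|_\rho$. Omitting the indices $m,p$, let

$$\mathbf V=\int\mathbf e_\rho\mathbf e_\rho^\top\rho,\qquad\mathbf Z=\int a\,\mathbf e_\rho\,\rho=c\int\mathbf e_\rho'\,\rho,$$

where the last equality is (2.3). We assume:

- **[H5]** For the pair $(m,p)$ under consideration, $\mathbf V$ is invertible and $\|\mathbf V^{-1}\|_{\rm op}\le s_0$.

In [9], this is required for all $(m,p)$ with the same $s_0$; see Section 4.2.

Put $\boldsymbol\beta=\mathbf V^{-1}\mathbf Z$. By the normal equations, $\boldsymbol\beta^\top\mathbf e_\rho$ is the orthogonal projection of $a$, in $\mathbb L^2(\rho)$, on the space $\{u+v\star\rho:(u,v)\in S_m\times\Sigma_p\}$.

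### 3.3. Definition of the estimators

Let $X^{(1)},\dots,X^{(4)}$ be paths on $[0,T]$, each distributed as $X$, with occupation densities $\widehat\rho_1,\dots,\widehat\rho_4$. Define

$$\widehat{\mathbf V}=\int\mathbf e_{\widehat\rho_2}\mathbf e_{\widehat\rho_2}^\top\,\widehat\rho_1,\qquad\widehat{\mathbf Z}=c\int\mathbf e_{\widehat\rho_4}'\,\widehat\rho_3.$$

By (F2), integration against $\widehat\rho_i$ is time averaging along $X^{(i)}$. In particular, $h\star\widehat\rho_i(x)=T^{-1}\int_0^Th(x-X^{(i)}(t))\,dt$. Hence $\widehat{\mathbf V}$ and $\widehat{\mathbf Z}$ are exactly the statistics of [9, Sect. 3.5].

Let $\Delta$ be the event that $\widehat{\mathbf V}$ is invertible with $\|\widehat{\mathbf V}^{-1}\|_{\rm op}\le2s_0$. The estimator $(\widetilde b_m,\widetilde\phi_p)\in S_m\times\Sigma_p$ has coefficient vector

$$\widetilde{\boldsymbol\beta}=\widehat{\mathbf V}^{-1}\widehat{\mathbf Z}\ \text{ on }\Delta,\qquad\widetilde{\boldsymbol\beta}=\mathbf 0\ \text{ on }\Delta^c.$$

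### 3.4. Study of the risk

**Theorem 3.1.** *Assume [H1]–[H5], that $X^{(3)}$ and $X^{(4)}$ are independent, and that $L_\varphi(m)+L_\theta(p)\le T$. Then*

$$\mathbb E\|(\widetilde b_m-b,\widetilde\phi_p-\phi)\|_V^2\le\inf_{(u,v)\in S_m\times\Sigma_p}\|(b-u,\phi-v)\|_V^2+C_0\,s_0^2(1+s_0)^2\,\frac{L_\varphi(m)+L_\theta(p)}T,$$

*where $C_0$ depends only on $b,\phi,\rho$.*

Taking four independent paths gives Theorem 3.3 of [9]. The proof has three steps.

**Proposition 3.2.** *Under [H1]–[H4], if $X^{(3)}$ and $X^{(4)}$ are independent, then $\mathbb E|\widehat{\mathbf Z}-\mathbf Z|^2\lesssim\tau\Lambda$.*

**Proposition 3.3.** *Under [H1]–[H4], almost surely,*

$$\|\widehat{\mathbf V}-\mathbf V\|_{\rm op}\le2\sqrt\Lambda\,\big(\|\widehat\rho_1-\rho\|+\|\widehat\rho_2-\rho\|\big).$$

*Hence, by (2.5), $\mathbb E\|\widehat{\mathbf V}-\mathbf V\|_{\rm op}^2\lesssim\tau\Lambda$.*

**Lemma 3.4.** *Under [H1]–[H5], both on $\Delta$ and on $\Delta^c$,*

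$$|\widetilde{\boldsymbol\beta}-\boldsymbol\beta|\le2s_0\big(|\widehat{\mathbf Z}-\mathbf Z|+\|\widehat{\mathbf V}-\mathbf V\|_{\rm op}\,|\boldsymbol\beta|\big).$$

## 4. Concluding remarks

### 4.1. Two sample paths

Theorem 3.1 allows $X^{(1)}=X^{(3)}$ and $X^{(2)}=X^{(4)}$. Two independent paths therefore give the same bound. This extension is announced in [9], where Remark 7.4 indicates a route through fourth moments that is not carried out. Lemma 3.4 makes those moments unnecessary.

### 4.2. The identifiability constant

It matters that [H5] concerns a single pair $(m,p)$. Bessel's inequality gives $\sum_{\ell<p}(\theta_\ell\star\rho)^2\le\|\rho\|^2$ pointwise, so the last $p$ diagonal entries of $\mathbf V$ have sum at most $\|\rho\|^2$. Under [H5], each of them is at least $1/s_0$. Therefore

$$s_0\ge p/\|\rho\|^2,$$

and no single $s_0$ can serve for all $p$. The proof in [9] also uses the condition only at the given pair, and is not affected. However, any rate deduced from the risk bound as $p\to\infty$ must account for the growth of $s_0$. This is why Theorem 3.1 displays the dependence on $s_0$.

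## 5. Proofs

### 5.1. Proof of Proposition 2.1

The second inequality in (2.4) holds because $a\in\mathbb L^2(\rho)$. Both sides of the first are sums over coordinates, so we may consider a scalar $\psi\in\mathcal P$.

Let $\gamma=\int a\psi\rho$ and $f=a\psi-\gamma$, so that $\int f\rho=0$ and $\|f\|_\rho\le\|a\psi\|_\rho$. Define

$$r(x)=\frac1{c\rho(x)}\int_{-\infty}^xf\rho=-\frac1{c\rho(x)}\int_x^{+\infty}f\rho,\qquad g=\psi+r,\qquad G(x)=\int_{x_0}^xg.$$

The function $r$ is $C^1$, so $g$ is locally Lipschitz. From $c(r\rho)'=f\rho$ and $c\rho'=-a\rho$, we get $cr'-ar=f$. With (2.3), this gives

$$cG''-aG'=c\psi'-\gamma=c\Big(\psi'-\int\psi'\rho\Big).$$

Applying (F1) to $G$, then (F2), we obtain

$$c\int\psi'\,(\widehat\rho-\rho)=\frac{G(X(T))-G(X(0))}T-\frac\sigma T\int_0^Tg(X(t))\,dW(t).\tag{5.1}$$

It remains to bound $g$ and $G$ in $\mathbb L^2(\rho)$. Use the first expression of $r(x)$ if $x\le x_0$, and the second if $x>x_0$. In both cases, $x$ lies between $x_0$ and the integration variable. In $G(x)$, the integration variable lies between $x_0$ and $x$. Thus (2.2) gives the pointwise bounds

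$$|r|\sqrt\rho\le c^{-1}\,k\star(|f|\sqrt\rho),\qquad|G|\sqrt\rho\le k\star(|g|\sqrt\rho).$$

As $k$ is integrable, Young's inequality yields

$$\|r\|_\rho\lesssim\|f\|_\rho,\qquad\|G\|_\rho\lesssim\|g\|_\rho.\tag{5.2}$$

In particular, $\|g\|_\rho^2\lesssim\int\psi^2(1+a^2)\rho<\infty$. By stationarity and the Itô isometry, the second moment of (5.1) is at most

$$\frac8{T^2}\|G\|_\rho^2+\frac{2\sigma^2}T\|g\|_\rho^2\lesssim\tau\int\psi^2(1+a^2)\rho.$$

This proves (2.4).

For (2.5), let $(h_j)_{j\ge0}$ be an orthonormal basis of $\mathbb L^2(dx)$ made of bounded continuous functions, such as the Hermite basis. Put $\psi_j(x)=\int_0^xh_j$. Bessel's inequality, applied to the indicator of the interval with endpoints $0$ and $x$, gives $\sum_j\psi_j^2(x)\le|x|$. Hence, by (2.4), for every $d$,

$$\mathbb E\sum_{j<d}\Big(\int h_j\,(\widehat\rho-\rho)\Big)^2\lesssim\tau\int|x|\,(1+a^2(x))\,\rho(x)\,dx\lesssim\tau.$$

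Letting $d\to\infty$ gives (2.5), by monotone convergence and Parseval's identity. □

### 5.2. Proof of Proposition 3.2

Write

$$c^{-1}(\widehat{\mathbf Z}-\mathbf Z)=\int\mathbf e_{\widehat\rho_4}'\,(\widehat\rho_3-\rho)+\int(\mathbf e_{\widehat\rho_4}'-\mathbf e_\rho')\,\rho.$$

Since $X^{(3)}$ and $X^{(4)}$ are independent, we may apply (2.4) conditionally on $X^{(4)}$, with $\boldsymbol\psi=\mathbf e_{\widehat\rho_4}$. By (3.1), the first term has second moment $\lesssim\tau\Lambda$.

The first $m$ coordinates of the second term vanish. By Fubini's theorem, the others are

$$\iint\theta_\ell'(x-y)\,\rho(x)\,(\widehat\rho_4-\rho)(y)\,dx\,dy=\int\eta_\ell'\,(\widehat\rho_4-\rho),\qquad\eta_\ell(y):=-\int\theta_\ell(x-y)\rho(x)\,dx.$$

We have $\eta_\ell\in\mathcal P$, and $\sum_{\ell<p}\eta_\ell^2\le\Lambda$ by Jensen's inequality. By (2.4), the second term also has second moment $\lesssim\tau\Lambda$. □

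### 5.3. Proof of Proposition 3.3

Let $\mathbf x$ be a unit vector and $(u,v)$ the associated pair of functions. Set $w=u+v\star\rho$ and $\widehat w=u+v\star\widehat\rho_2$. Then

$$\mathbf x^\top(\widehat{\mathbf V}-\mathbf V)\mathbf x=\int\widehat w^{\,2}\,(\widehat\rho_1-\rho)+\int(\widehat w+w)(\widehat w-w)\,\rho.$$

By (3.1), $|w|$ and $|\widehat w|$ are at most $\sqrt\Lambda$, and $\|\widehat w^{\,2}\|\le\sqrt\Lambda\,\|\widehat w\|\le\sqrt{2\Lambda}$. Since $\|v\|\le1$, the Cauchy–Schwarz inequality gives $|\widehat w-w|=|v\star(\widehat\rho_2-\rho)|\le\|\widehat\rho_2-\rho\|$ pointwise. Therefore

$$|\mathbf x^\top(\widehat{\mathbf V}-\mathbf V)\mathbf x|\le\sqrt{2\Lambda}\,\|\widehat\rho_1-\rho\|+2\sqrt\Lambda\,\|\widehat\rho_2-\rho\|.$$

As $\widehat{\mathbf V}-\mathbf V$ is symmetric, the supremum of the left-hand side over $\mathbf x$ is its operator norm. □

### 5.4. Proof of Lemma 3.4

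On $\Delta$, the inequality follows from the identity

$$\widetilde{\boldsymbol\beta}-\boldsymbol\beta=\widehat{\mathbf V}^{-1}\big[(\widehat{\mathbf Z}-\mathbf Z)-(\widehat{\mathbf V}-\mathbf V)\boldsymbol\beta\big].$$

On $\Delta^c$, some unit vector $\mathbf x$ satisfies $|\widehat{\mathbf V}\mathbf x|<1/(2s_0)$, whereas $|\mathbf V\mathbf x|\ge1/s_0$ by [H5]. Thus $2s_0\|\widehat{\mathbf V}-\mathbf V\|_{\rm op}\ge1$. Since $|\widetilde{\boldsymbol\beta}-\boldsymbol\beta|=|\boldsymbol\beta|$ on this event, the inequality holds again. □

### 5.5. Proof of Theorem 3.1

Recall that $\boldsymbol\beta^\top\mathbf e_\rho$ is the orthogonal projection of $a$. Pythagoras' theorem gives

$$\|(\widetilde b_m-b,\widetilde\phi_p-\phi)\|_V^2=\|\widetilde{\boldsymbol\beta}^\top\mathbf e_\rho-a\|_\rho^2=\inf_{(u,v)\in S_m\times\Sigma_p}\|(b-u,\phi-v)\|_V^2+\|(\widetilde{\boldsymbol\beta}-\boldsymbol\beta)^\top\mathbf e_\rho\|_\rho^2.$$

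By (3.1), the last term is at most $2\|\rho\|_\infty|\widetilde{\boldsymbol\beta}-\boldsymbol\beta|^2$. Moreover, by [H5],

$$|\boldsymbol\beta|^2\le s_0\,\boldsymbol\beta^\top\mathbf V\boldsymbol\beta=s_0\|\boldsymbol\beta^\top\mathbf e_\rho\|_\rho^2\le s_0\|a\|_\rho^2.$$

Lemma 3.4 and Propositions 3.2 and 3.3 now yield

$$\mathbb E|\widetilde{\boldsymbol\beta}-\boldsymbol\beta|^2\lesssim s_0^2(1+s_0)\,\tau\Lambda.$$

Finally, [H5] applied to the first diagonal entry of $\mathbf V$ gives $1/s_0\le\int\varphi_0^2\rho\le\Lambda\le T$. Hence $\tau\le(1+s_0)/T$, which completes the proof. □
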